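# Pooling versus Averaging in Nearest Neighbor Survival Analysis: Minimax Rates under Time-Integrated Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearby censored observations can be pooled into one Kaplan-Meier curve, as in nearest neighbor and kernel estimators, or split into small groups whose curves are averaged, as in survival forests. We show that this choice changes the rate of convergence. Let the survival curve have a bounded density and be $\alpha$-Hölder in a $d$-dimensional feature, in the $L^p$ norm over time. The case $p=1$ is Wasserstein distance, and $p=2$ corresponds to the integrated Brier score. Censoring may depend on the feature arbitrarily. With $\gamma=\alpha p/(p+1)$, the best squared error achievable by pooling with feature-based weights has order $n^{-2\gamma/(2\gamma+d)}$. Averaging is polynomially faster in every dimension. It attains the minimax rate, which we show to be the uncensored rate $n^{-2\alpha/(2\alpha+d)}$ when $d\le 2p\alpha$, and $n^{-2\gamma/d}\exp(-\Theta(\sqrt{\log n}))$ when $d>2p\alpha$.

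## 1 Introduction

Forecasts of the time until a death, a relapse or a machine failure are usually learned from subjects of whom many were lost to follow-up first. Given a feature vector $x$, the object to estimate is the survival curve $S(t|x)=\mathbb P(T>t\mid X=x)$. Local nonparametric methods build it from Kaplan-Meier curves in one of two ways.

The first is to *pool*. Following Beran (1981), one weights the training subjects by their closeness to $x$ and computes a single curve. The second is to *average*. One computes a curve for each of many small groups of subjects near $x$ and takes the mean, in the manner of random survival forests (Ishwaran et al., 2008). Without censoring, the Kaplan-Meier curve is linear in the normalized weights, so an average of curves is itself a pooled estimate. With censoring, the two operations differ.

Chen (2019) proves error bounds for pooled nearest neighbor and kernel estimators in metric spaces. Up to a logarithm, they match the uncensored lower bound of Chagny and Roche (2014). Chen also compares pooling and averaging over the leaves of random survival forests, and reports consistently better integrated Brier scores for averaging. Can the order of operations affect the rate of convergence?

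Existing bounds do not detect a difference. They assume that both the survival and the censoring distributions are smooth in $x$ at every fixed time (Dabrowska, 1989; Chen, 2019; Ausset et al., 2022). Uncensored theory asks for less. It suffices that $x\mapsto S(\cdot|x)$ be smooth in the time-integrated norm used to measure error, and then pooling is minimax optimal. This is due to Pic et al. (2023) for the integrated Brier score and to Dombry et al. (2023) for Wasserstein distance.

In this paper, we study censored data under time-integrated smoothness, with no smoothness assumed of the censoring. We find the exact rate of pooling, and show that averaging beats it by a power of $n$ in every dimension. We then prove a matching lower bound for all estimators. Censoring has no effect on the minimax rate up to dimension $2p\alpha$. Beyond it, the rate is slower and contains a factor $\exp(-\Theta(\sqrt{\log n}))$. To our knowledge, both the separation and this minimax rate are new.

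Several ingredients have precedents. The bias of pooling subjects with different censoring laws is studied by Cui et al. (2022) for survival trees, and Bladt et al. (2026) show that the pooled limit can leave the range of the curves being pooled. Akritas (1994) averages local Kaplan-Meier curves to estimate a joint distribution. The cost of an unknown, rough missingness mechanism is the theme of Robins and Ritov (1997), and Kennedy et al. (2024) find a related change of regime for heterogeneous treatment effects. Exploiting unusually close design points is an idea from variance estimation (Robins et al., 2008; Shen et al., 2020). Our minimax lower bound uses priors with matching moments (Lepski et al., 1999) on cells containing few observations, as in Shen et al. (2020). Its new ingredient is a line segment of censored-data distributions along which the survival probability oscillates as often as we wish.

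## 2 Model and Nonparametric Estimators

**Model.** A subject has a feature vector $X\sim\mathbb P_X$ in a metric space $(\mathcal X,\rho)$. Given $X$, the survival time $T$ and censoring time $C$ are independent. We observe $n$ i.i.d. copies $(X_i,Y_i,\delta_i)$ of $X$, $Y=\min\{T,C\}$ and $\delta=\mathbf 1\{T\le C\}$.

We scale time so that the horizon of interest is $1$, and write $\|\cdot\|_p$ for the norm of $L^p[0,1]$, where $p\in[1,\infty)$ is fixed. The risk of an estimator at an independent test point $X\sim\mathbb P_X$ is
$$\mathcal R(\widehat S):=\mathbb E\,\|\widehat S(\cdot|X)-S(\cdot|X)\|_p^2 .$$
For $p=2$, this is the amount by which the integrated Brier score $\int_0^1\mathbb E(\mathbf 1\{T>t\}-\widehat S(t|X))^2dt$ exceeds that of $S$.

**Nonparametric survival function estimators.** For nonnegative weights $w=(w_1,\dots,w_n)$, not all zero, the weighted Kaplan-Meier curve is
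$$\widehat S^{\rm KM}(t;w):=\prod_{s\le t}\Big(1-\frac{\sum_i w_i\delta_i\mathbf 1\{Y_i=s\}}{\sum_i w_i\mathbf 1\{Y_i\ge s\}}\Big),\qquad \frac00:=0 .$$
Let $\mathcal B_{x,h}$ be the closed ball with center $x$ and radius $h$. Let $\rho_l(z)$ be the distance from $z$ to its $l$-th nearest training feature vector. Ties are broken by index, and a training point counts as its own first neighbor.

*Pooled estimators.* These have the form $\widehat S(t|x)=\widehat S^{\rm KM}(t;w)$, where $w$ is any function of $x$, of $X_1,\dots,X_n$, and of independent randomness. Equal weights on the $k$ nearest neighbors of $x$ give the $k$-NN estimator $\widehat S^{k\text{-NN}}$. The class also contains every kernel estimator and every forest kernel whose splits ignore the labels.

*Averaged estimator.* Let $r:=n^{-1/d}$, where $d$ is the dimension in Assumption A1 below. The parameters are a bandwidth $h\in[r,1]$, an integer $\ell\in\{1,\dots,n\}$, and $\beta\in(0,1]$.

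1. Call $X_i$ a *candidate* if $X_i\in\mathcal B_{x,h}$ and $\rho_\ell(X_i)\le\beta r$.
2. Scan the candidates in index order, keeping each one that is more than $r$ away from all those already kept. This gives *anchors* $z_1,\dots,z_J$.
3. Let $w^j$ give weight $2^{-l}$ to the $l$-th nearest neighbor of $z_j$, for $l=1,\dots,n$. Output
$$\widehat S^{\rm avg}(t|x):=\frac1J\sum_{j=1}^J\widehat S^{\rm KM}(t;w^j),$$
or the constant $1$ if $J=0$.

The basic version has $\ell=\beta=1$, so that every training point in the ball is a candidate. Each curve in the average has an effective sample size of about three, however large $n$ is.

## 3 Theoretical Guarantees

We use four assumptions, in which $x$ and $x'$ range over the support of $\mathbb P_X$.

**A1.** *The space $(\mathcal X,\rho)$ is separable, $\mathbb P_X$ is Borel, its support has diameter at most $1$, and $p_{\min}u^d\le\mathbb P_X(\mathcal B_{x,u})\le p_{\max}u^d$ for $u\in(0,1]$.* Thus $d>0$ is an intrinsic dimension. The estimators need not know the support.

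**A2.** *We have $S(t|x)=1-\int_0^tf(s|x)\,ds$ on $[0,1]$, with $f\le f^*$.* Without a bound on the density, the minimax risk does not tend to zero (see Appendix F).

**A3.** *For some $\theta\in(0,\frac12]$, $\mathbb P(Y>1\mid X=x)\ge\theta$.* This is our only restriction on the law of $C$ given $X$.

**A4.** *For some $\alpha\in(0,1]$ and $\lambda>0$, $\|S(\cdot|x)-S(\cdot|x')\|_p\le\lambda\rho(x,x')^\alpha$.* Smoothness is measured in the same norm as error.

We write $\lesssim$ for inequality up to a factor depending only on $p$ and the constants in A1–A4. The positive constants $c,C$ have the same dependence. Define
$$\gamma:=\frac{\alpha p}{p+1}.$$
Assumptions A2 and A4 make $S(t|\cdot)$ Hölder continuous with exponent $\gamma$ at each fixed $t$, and in general no better. Proofs are in the appendices.

### Pooled estimator results

For lower bounds, let $\mathcal P$ be the set of distributions that satisfy A2–A4 with given constants and have $X$ uniform on $[0,1]^d$, with the sup-norm distance. These satisfy A1.

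**Theorem 3.1** (Exact rate of pooling).

*(a) Under A1–A4, for every $x$ in the support and every $k\le n$,*
$$\mathbb E\|\widehat S^{k\text{-NN}}(\cdot|x)-S(\cdot|x)\|_p^2\lesssim \frac1k+\Big(\frac kn\Big)^{2\gamma/d}.$$
*For $k=\lceil n^{2\gamma/(2\gamma+d)}\rceil$, the right side has order $n^{-2\gamma/(2\gamma+d)}$.*

*(b) For all large $n$, every pooled estimator has $\sup_{\mathcal P}\mathcal R(\widehat S)\gtrsim n^{-2\gamma/(2\gamma+d)}$.*

*(c) For all large $n$, there is a single distribution in $\mathcal P$ under which $\min_k\mathcal R(\widehat S^{k\text{-NN}})\gtrsim n^{-2\gamma/(2\gamma+d)}$.*

To see the mechanism, suppose that some subjects have a brief deficit of deaths followed by a compensating excess. Their survival curve hardly changes in $L^p$. If many of these subjects are censored between the two phases, the pooled curve gives the deficit more weight than the excess. It then carries the discrepancy to all later times. Within a group of nearly identical subjects this cannot happen, which suggests applying Kaplan-Meier only to very small neighborhoods.

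### Averaged estimator results

**Theorem 3.2** (Pointwise bound for averaging). *Assume A1–A4 and $n\ge2$. Let*
$$\varphi:=\frac14\Big(\frac{p_{\min}(\beta/2)^d}{\ell}\Big)^{\ell},\qquad L:=\Big(\log\frac1\varphi\Big)^{1+2/d}.$$
*For every $x$ in the support,*
$$\mathbb E\|\widehat S^{\rm avg}(\cdot|x)-S(\cdot|x)\|_p^2\lesssim h^{2\alpha}+\frac{L}{\varphi\, nh^d}+n^{-2\gamma/d}\big(\beta^{2\gamma}+L(1-\theta)^{\ell/4}\big).\tag{1}$$

The three terms have the following sources.

1. The true curves at the anchors differ from the curve at $x$. Averaging is linear, so this bias has the full exponent $\alpha$.
2. The local curves are noisy, and we typically average at least of order $\varphi nh^d$ of them.
3. Each local curve has a pooling bias with exponent $\gamma$, but only at the scale of nearest neighbor distances. Anchoring at tight clusters of $\ell$ subjects reduces it further, unless the whole cluster leaves the study early.

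**Corollary 3.1** (Rate of averaging). *Assume A1–A4 and take $h=n^{-1/(2\alpha+d)}$.*

*(a) With $\ell=\beta=1$, we have $\mathcal R(\widehat S^{\rm avg})\lesssim n^{-2\alpha/(2\alpha+d)}+n^{-2\gamma/d}$.*

*(b) If $d>2p\alpha$, then $\Delta:=\frac{2\alpha}{2\alpha+d}-\frac{2\gamma}d$ is positive. With $\ell=\lceil\sqrt{\log n}\rceil$ and $\beta=\exp(-\frac{\Delta}{2d}\sqrt{\log n})$, we have $\mathcal R(\widehat S^{\rm avg})\lesssim n^{-2\gamma/d}e^{-c\sqrt{\log n}}$.*

Both exponents in (a) exceed $2\gamma/(2\gamma+d)$. So even the basic version is polynomially faster than every pooled estimator, including the one with weights $\sum_jw^j$.

The upper bounds rest on an inequality for averages of Kaplan-Meier curves whose groups may overlap.

**Proposition 3.1** (Averaged Kaplan-Meier inequality). *Assume A2–A4 and condition on $X_1,\dots,X_n$. Fix points $z_1,\dots,z_J$ in the support and weight vectors $w^1,\dots,w^J$, each with at least $m$ positive entries. With $B_1,\dots,B_n$ i.i.d. Bernoulli$(\theta)$, let*
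$$\pi_{ij}:=\bigg[\mathbb E\Big(\frac{w^j_i}{w^j_i+\sum_{l\ne i}w^j_lB_l}\Big)^2\bigg]^{1/2}.$$
*Then*
$$\bigg[\mathbb E\sup_{t\le1}\Big|\frac1J\sum_j\big(\widehat S^{\rm KM}(t;w^j)-S(t|z_j)\big)\Big|^2\bigg]^{1/2}\lesssim\frac1J\Big[\sum_i\Big(\sum_j\pi_{ij}\Big)^2\Big]^{1/2}+\frac1J\sum_{i,j}\pi_{ij}\,\rho(X_i,z_j)^\gamma+(1-\theta)^{m/2}.$$

### Minimax optimality

**Theorem 3.3** (Lower bound for all estimators). *For all large $n$, every estimator satisfies*
$$\sup_{\mathcal P}\mathcal R(\widehat S)\gtrsim n^{-2\alpha/(2\alpha+d)}+n^{-2\gamma/d}e^{-C\sqrt{\log n}}.$$

Since $\alpha/(2\alpha+d)\le\gamma/d$ exactly when $d\le2p\alpha$, this and Corollary 3.1 give
$$\inf_{\widehat S}\sup_{\mathcal P}\mathcal R(\widehat S)=\begin{cases}\Theta\big(n^{-2\alpha/(2\alpha+d)}\big)&\text{if }d\le2p\alpha,\\[2pt] n^{-2\gamma/d}\exp\big(-\Theta(\sqrt{\log n})\big)&\text{if }d>2p\alpha.\end{cases}$$

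For Lipschitz curves and the integrated Brier score ($\alpha=1$, $p=2$), the exponents of $1/n$ are as follows.

| | $d=1$ | $d=2$ | $d=4$ | $d=8$ |
|---|---|---|---|---|
| No censoring | 2/3 | 1/2 | 1/3 | 1/5 |
| Censoring, averaging (minimax) | 2/3 | 1/2 | 1/3 | 1/6 |
| Censoring, best pooled estimator | 4/7 | 2/5 | 1/4 | 1/7 |

**Known censoring.** The loss in high dimension comes from not knowing the censoring law. If $S_C(t|x):=\mathbb P(C>t\mid X=x)$ is known, then $\mathbf 1\{Y_i>t\}/S_C(t|X_i)$ is bounded by $1/\theta$ and has conditional mean $S(t|X_i)$. Its $k$-NN average attains the uncensored rate for every $d$.

### Distributions satisfying Assumptions A1–A4

**Example 3.1** (Hölder densities). Chen (2019) assumes that $|f(t|x)-f(t|x')|\le\lambda\rho(x,x')^\alpha$ for every $t\le1$, and likewise for the censoring density. Integrating the first condition gives A4 for every $p$. Our smoothness class is therefore larger, and Theorem 3.1 does not conflict with the near-optimality shown there.

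**Example 3.2** (Displaced deaths). Let $X$ be uniform on $[0,1]$, let $b(x)=x^\gamma/4$, and let
$$S(t|x)=1-\tfrac14t-\tfrac14\big(\min\{t,\,2b(x)-t\}\big)_+ .$$
Exposure $x$ hastens deaths that would have occurred soon anyway, and has no effect after time $2b(x)$. For $b=b(x)>b'=b(x')$,
$$\|S(\cdot|x)-S(\cdot|x')\|_p\lesssim(b-b')b^{1/p}\le b^{1+1/p}-b'^{\,1+1/p}\le|x-x'|^\alpha .$$
So A1–A4 hold for any censoring with $S_C(1|x)\ge2/3$. Yet $\sup_t|S(t|x)-S(t|0)|=x^\gamma/16$.

## 4 Conclusions

When survival curves are smooth only in an integrated sense, the correction for censoring is best made at the smallest available scale, and noise is best reduced by averaging at a much larger one. A pooled estimator uses one neighborhood for both tasks and loses a power of $n$.

These are worst-case results. The hard distributions have short bursts of censoring that vary quickly with $x$. We have run no experiments, and we do not claim that this mechanism explains the Brier scores reported by Chen (2019). In particular, Theorem 3.1 does not cover kernels learned from the labels, and it would be useful to know how much of the gap they can close. The constant in $\exp(-\Theta(\sqrt{\log n}))$ and the data-driven choice of $h$ also remain open.

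## A Analysis Outline

We decompose the error of one weighted Kaplan-Meier curve into three terms. Appendices B and C bound these terms from above. Appendix D constructs hard distributions, which Appendices E and F use for the lower bounds.

Write $a(t|x):=f(t|x)/S(t|x)$ for the hazard and $H(t|x):=-\log S(t|x)$. On $[0,1]$ we have $S\ge\theta$ and $a\le f^*/\theta$.

**Smoothness at a fixed time.** The function $D=S(\cdot|x)-S(\cdot|x')$ is $f^*$-Lipschitz and vanishes at $0$. If $|D(t)|=b$, then $t\ge b/f^*$, and $|D(s)|\ge b-f^*(t-s)$ on $[t-b/f^*,t]$. Hence $\|D\|_p^p\ge b^{p+1}/((p+1)f^*)$. By A4 and $S\ge\theta$,
$$\sup_{t\le1}|H(t|x)-H(t|x')|\lesssim\rho(x,x')^\gamma.\tag{2}$$

**The decomposition.** Condition on the features, fix $w$, and abbreviate $\widehat S=\widehat S^{\rm KM}(\cdot;w)$. Define
$$R(s):=\sum_iw_i\mathbf 1\{Y_i\ge s\},\qquad P_i(s):=\frac{w_i\mathbf 1\{Y_i\ge s\}}{R(s)},\qquad V_i(s):=\widehat S(s-)P_i(s).$$
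Let $N_i(t):=\delta_i\mathbf 1\{Y_i\le t\}$. The processes
$$M_i(t):=N_i(t)-\int_0^t\mathbf 1\{Y_i\ge s\}\,a(s|X_i)\,ds$$
are orthogonal square-integrable martingales, and the subtracted integral is the predictable variation of $M_i$ (Fleming and Harrington, 1991, Chapters 1–2).

By definition, $d\widehat S=-\sum_iV_i\,dN_i$. Let $S_0$ be a reference survival curve with hazard $a_0$. As in Gill (1980), the product rule gives
$$\frac{\widehat S(t)}{S_0(t)}-1=U_1(t)+U_2(t)+U_3(t),\tag{3}$$
where
$$\begin{aligned}
U_1(t)&=-\sum_i\int_0^t\frac{V_i(s)}{S_0(s)}\,dM_i(s),\\
U_2(t)&=-\sum_i\int_0^t\frac{V_i(s)}{S_0(s)}\big(a(s|X_i)-a_0(s)\big)\,ds,\\
U_3(t)&=\int_0^t\frac{\widehat S(s)}{S_0(s)}\mathbf 1\{R(s)=0\}\,a_0(s)\,ds .
\end{aligned}$$
The term $U_1$ is a mean-zero martingale, $U_2$ is the pooling bias, and $U_3\ge0$ comes from running out of subjects.

At each observed time, $R$ loses at least as large a fraction of its value as $\widehat S$ does. This gives the redistribution property of Efron (1967):
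$$s\mapsto\widehat S(s-)/R(s)\ \text{ is nondecreasing while }R(s)>0.\tag{4}$$

## B Proof of Proposition 3.1

Apply (3) to $w^j$ with reference curve $S_j:=S(\cdot|z_j)$, and add an index $j$ to the notation. We must bound $J^{-1}\sum_jS_j(U_{1j}+U_{2j}+U_{3j})$.

Let $P^*_{ij}:=\sup_{s\le1}P_{ij}(s)$. Subjects with $Y_l>1$ are at risk throughout $[0,1]$, so
$$P^*_{ij}\le\frac{w_i^j}{w_i^j+\sum_{l\ne i}w_l^j\mathbf 1\{Y_l>1\}}.$$
The indicators are independent with means at least $\theta$. Therefore $\mathbb E(P^*_{ij})^2\le\pi_{ij}^2$.

*The term $U_1$.* Let $g_1,\dots,g_J$ be deterministic functions with $|g_j|\le1$. Orthogonality of the $M_i$ and Minkowski's inequality give, for $t\le1$,
$$\mathbb E\Big(\sum_j\int_0^tg_j\,dU_{1j}\Big)^2\le\frac{f^*}{\theta^3}\sum_i\mathbb E\Big(\sum_jP^*_{ij}\Big)^2\le\frac{f^*}{\theta^3}\sum_i\Big(\sum_j\pi_{ij}\Big)^2.\tag{5}$$
Integration by parts yields
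$$\sum_jS_j(t)U_{1j}(t)=\sum_j\int_0^tS_j\,dU_{1j}-\int_0^t\sum_jf(s|z_j)U_{1j}(s)\,ds .$$
Bound the supremum of the first part by Doob's inequality and (5). For the second, apply (5) at each $s$ with the constants $g_j=f(s|z_j)/f^*$, and integrate over $s$. This gives the first term of the proposition.

*The term $U_2$.* By (4), $V_{ij}/S_j$ is nonnegative and nondecreasing on $[0,\min\{t,Y_i\}]$, and it vanishes after $Y_i$. It is at most $P^*_{ij}/\theta$. The second mean value theorem for integrals and (2) give
$$\sup_{t\le1}|U_{2j}(t)|\le\frac2\theta\sum_iP^*_{ij}\sup_{t\le1}|H(t|X_i)-H(t|z_j)|\lesssim\sum_iP^*_{ij}\,\rho(X_i,z_j)^\gamma .$$
Minkowski's inequality gives the second term.

*The term $U_3$.* On $[0,1]$ we have $0\le U_{3j}\le1/\theta$. It vanishes if some subject with positive weight has $Y_i>1$, and this fails with probability at most $(1-\theta)^m$. This gives the third term. $\square$

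## C Proofs of the Upper Bounds

We use two lemmas on the geometry of the sample, proved at the end of this section. Measure the sparsity of the sample around $z$ by
$$\zeta(z):=\max\Big\{1,\ \max_{l\le n}\frac{n\rho_l(z)^d}{l}\Big\},\qquad\text{so that}\qquad\rho_l(z)\le r\,(l\,\zeta(z))^{1/d}.$$

**Lemma C.1.** *Let $z$ be a fixed point of the support, or a training feature vector on whose value we condition. For $u\ge4/p_{\min}$, we have $\mathbb P(\zeta(z)>u)\lesssim e^{-p_{\min}u/16}$.*

**Lemma C.2.** *There is a constant $c_1>0$ such that the event $\mathcal G:=\{J\ge c_1\varphi nh^d\}$ satisfies $\mathbb P(\mathcal G^c)\lesssim1/(\varphi nh^d)$.*

**Proof of Theorem 3.1(a).** Apply Proposition 3.1 with $J=1$, $z_1=x$ and $m=k$. For $B\sim\text{Binomial}(k-1,\theta)$, each of the $k$ neighbors has
$$\pi_{i1}^2=\mathbb E\frac1{(1+B)^2}\le\mathbb E\frac2{(B+1)(B+2)}\le\frac2{k^2\theta^2}.$$
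The conditional mean squared error is therefore $\lesssim1/k+\rho_k(x)^{2\gamma}$. Lemma C.1 gives $\mathbb E\rho_k(x)^{2\gamma}\lesssim(k/n)^{2\gamma/d}$. $\square$

**Proof of Theorem 3.2.** Condition on the features and suppose $J\ge1$. We apply Proposition 3.1 with $m=n$.

*Influence of one subject.* Suppose subject $i$ has rank $l$ among the neighbors of $z_j$. If some subject of rank at most $l/2$ has Bernoulli variable $1$, the ratio defining $\pi_{ij}$ is at most $2^{-l/2}$. Hence
$$\pi_{ij}^2\le2^{-l}+(1-\theta)^{\lfloor l/2\rfloor}\le3(1-\theta)^{l/2}.$$
With $q:=(1-\theta)^{1/8}$, this gives $\pi_{ij}\le2q^{2l}$.

*Variance.* The balls of radius $r/2$ around the anchors are disjoint. By A1, the number of anchors within distance $ur$ of $X_i$ is $\lesssim(1+u)^d$. Put $\kappa_{ij}:=(1+\rho(X_i,z_j)/r)^{d+1}$. Summing over dyadic shells gives $\sum_j\kappa_{ij}^{-1}\lesssim1$. By Cauchy-Schwarz,
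$$\sum_i\Big(\sum_j\pi_{ij}\Big)^2\lesssim\sum_{i,j}\pi_{ij}^2\kappa_{ij}\lesssim\sum_j\sum_lq^{4l}(l\,\zeta(z_j))^{1+1/d}\lesssim\sum_j\zeta(z_j)^{1+1/d}.$$

*Pooling bias.* The first $\ell$ neighbors of an anchor lie within $\beta r$ of it, so
$$\sum_i\pi_{ij}\rho(X_i,z_j)^\gamma\lesssim(\beta r)^\gamma+r^\gamma\sum_{l>\ell}q^{2l}(l\,\zeta(z_j))^{\gamma/d}\lesssim r^\gamma\big(\beta^\gamma+q^\ell\zeta(z_j)^{\gamma/d}\big).$$

*Combining the terms.* By A4, $\|J^{-1}\sum_jS(\cdot|z_j)-S(\cdot|x)\|_p\le\lambda h^\alpha$. Let $\bar\zeta:=J^{-1}\sum_j\zeta(z_j)^{1+2/d}$. Using Jensen's inequality, $\zeta\ge1$ and $\gamma\le1$, the conditional mean squared error is
$$\lesssim h^{2\alpha}+\bar\zeta/J+r^{2\gamma}\big(\beta^{2\gamma}+q^{2\ell}\bar\zeta\big)+(1-\theta)^n.\tag{6}$$

It remains to average over the features. Take $u=(32/p_{\min})\log(1/\varphi)$. On $\mathcal G$,
$$\bar\zeta\le u^{1+2/d}+\frac1{c_1\varphi nh^d}\sum_{i:\,X_i\in\mathcal B_{x,h}}\zeta(X_i)^{1+2/d}\,\mathbf 1\{\zeta(X_i)>u\}.$$
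By A1 and Lemma C.1, the sum has expectation $\lesssim nh^de^{-p_{\min}u/32}=\varphi nh^d$. Thus $\mathbb E[\bar\zeta\mathbf 1_{\mathcal G}]\lesssim L$.

Now use (6) on $\mathcal G$. On $\mathcal G^c$, bound the error by $1$ and use Lemma C.2. Since $(1-\theta)^n\lesssim1/n$, we obtain (1). $\square$

**Proof of Corollary 3.1.** In (a), $\varphi$ and $L$ are constants, and the claim follows from (1).

In (b), $\log(1/\varphi)=(\Delta/2+o(1))\log n$, so $L$ is at most a power of $\log n$. The first two terms of (1) are then at most $n^{-2\gamma/d-\Delta/2+o(1)}$. Both $\beta^{2\gamma}$ and $L(1-\theta)^{\ell/4}$ are $\lesssim e^{-c\sqrt{\log n}}$. $\square$

### C.1 Proof of Lemma C.1

The event $n\rho_l(z)^d>ul$ is impossible if $ul\ge n$. Otherwise it requires that the ball of radius $(ul/n)^{1/d}$ around $z$ contain fewer than $l$ training points. The number of points in this ball, excluding $z$ itself, is binomial with mean at least $p_{\min}ul/2\ge2l$. By the Chernoff bound, the event has probability at most $e^{-p_{\min}ul/16}$. Sum over $l\ge1$. $\square$

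### C.2 Proof of Lemma C.2

Choose a maximal set of support points in $\mathcal B_{x,h/2}$ with pairwise distances greater than $3r$. Their $3r$-balls cover the support in $\mathcal B_{x,h/2}$, so A1 shows that there are $M\gtrsim nh^d$ such centers.

The balls of radius $\beta r/2$ around the centers are disjoint and lie in $\mathcal B_{x,h}$. Let $J_0$ count those that contain at least $\ell$ training points. Each counted ball contains a candidate, so some anchor lies within $3r/2$ of its center. No anchor is this close to two centers. Hence $J\ge J_0$.

Each ball has probability at least $v/n$, where $v:=p_{\min}(\beta/2)^d\le1$. It is therefore counted with probability at least
$$\binom n\ell\Big(\frac vn\Big)^\ell\Big(1-\frac1n\Big)^n\ge\frac14\Big(\frac v\ell\Big)^\ell=\varphi .$$
Multinomial counts are negatively associated (Joag-Dev and Proschan, 1983), so the indicators making up $J_0$ have nonpositive covariances. Thus $\operatorname{Var}J_0\le\mathbb EJ_0$, and Chebyshev's inequality gives $\mathbb P(J_0<M\varphi/2)\le4/(M\varphi)$. $\square$

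## D A Family of Hard Distributions

From now on, $X$ is uniform on $[0,1]^d$. For a mesh $\eta\in(0,1]$ and nodes $z\in\eta\mathbb Z^d$, define the hat functions
$$\psi_z(x):=\prod_{i=1}^d\big(1-|x_i-z_i|/\eta\big)_+ .$$
They sum to one, and at most $2^d$ of them are nonzero at any point. Moreover,
$$\sum_z|\psi_z(x)-\psi_z(x')|\lesssim\min\{1,\rho(x,x')/\eta\}\le(\rho(x,x')/\eta)^\alpha .$$

Fix $\kappa:=1/(12\cdot2^d)$, $\mu:=\min\{1/4,f^*/2\}$ and $\omega:=c_0\eta^\gamma$, where $c_0\le\kappa$ is a small constant. *Window* $j$ consists of the times $t=\omega(2j+s)$ with $s\in[0,2]$. We use at most $2^d$ consecutive windows, starting with $j=0$, so they all lie in $[0,1/6]$. For $s\in[0,2]$ and $\xi\in[0,1]$, put
$$y(s,\xi):=1-\kappa s-\kappa\xi\min\{s,1\}\in[3/4,1].$$

We specify a distribution by three requirements.

1. In window $j$, a subject with feature $x$ who is at risk at $s=0$ is still at risk at $s$ with probability $y(s,\xi_j(x))$. Here $\xi_j$ is a measurable function with values in $[0,1]$.
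2. The death hazard is $a(t|x)=\mu\big(1+\sum_z\psi_z(x)b_z(t)\big)$. Each $b_z$ satisfies $|b_z|\le1$ and vanishes outside one window, and $\int b_z(t)\,dt$ is the same for all $z$.
3. The censoring hazard is $0$ from the end of the last window until time $1$, and is $1$ afterward.

**Lemma D.1.** *If $c_0$ is small enough, these requirements define a distribution in $\mathcal P$.*

*Proof.* In a window, the total hazard of leaving the risk set is $-\partial_sy/(\omega y)\ge\kappa/\omega\ge1$, while $0\le a\le2\mu\le1$. Their difference is nonnegative, and we take it as the censoring hazard.

Assumption A2 holds since $f\le a\le f^*$. Assumption A3 holds since
$$\mathbb P(Y>1\mid X=x)\ge(1-3\kappa)^{2^d}e^{-\mu}\ge9/16 .$$
For A4, we have
$$H(t|x)-H(t|x')=\mu\sum_z\big(\psi_z(x)-\psi_z(x')\big)\int_0^tb_z .$$
This vanishes after the last window, and is $\lesssim\omega(\rho(x,x')/\eta)^\alpha$ in absolute value before then. Therefore
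$$\|S(\cdot|x)-S(\cdot|x')\|_p\lesssim\omega^{1+1/p}\eta^{-\alpha}\rho(x,x')^\alpha=c_0^{1+1/p}\rho(x,x')^\alpha.\qquad\square$$

## E Proof of Theorem 3.1(b) and (c)

Take $\eta=n^{-1/(2\gamma+d)}$, so that $\omega^2$ and $1/(n\eta^d)$ both have the claimed order. Use one window. For $\sigma_z\in\{0,1\}$, set
$$\xi_0(x):=\sum_z\sigma_z\psi_z(x),\qquad b_z(\omega s):=\sigma_zv(s),$$
where $v=-\frac12$ on $[0,1]$ and $v=\frac12$ on $(1,2]$. Since $\int v=0$, Lemma D.1 applies, and $S(t|x)=e^{-\mu t}$ for $t\ge2\omega$.

Condition on $\sigma$, the test point, the training features and the weights. Normalize so that $\sum_iw_i=1$, and write
$$u_i:=\xi_0(X_i),\qquad\bar u:=\sum_iw_iu_i,\qquad\Gamma:=\sum_iw_i(u_i-\bar u)^2,\qquad Q:=\sum_iw_i^2 .$$
Let $Z:=\int_{1/2}^1(\widehat S(t)-e^{-\mu t})\,dt$. The squared $L^p$ error is at least $Z^2$.

**Lemma E.1.** *Under this conditioning, $Q+\omega^2\Gamma^2\lesssim\mathbb EZ^2+\omega^4$.*

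Since $\omega\to0$, it suffices to show that $Q+\omega^2\Gamma^2$ has unconditional mean $\gtrsim\omega^2$.

**Part (b).** Draw the $\sigma_z$ as independent fair coins. They are independent of the features and weights. If $\rho(X_i,X_l)\ge2\eta$, then $u_i$ and $u_l$ involve disjoint sets of coins, and each has variance at least $2^{-d}/4$.

Let $N:=\max_i\#\{l:\rho(X_i,X_l)<2\eta\}$. The pairs closer than $2\eta$ have total weight $\sum w_iw_l\le NQ$. Hence
$$\mathbb E_\sigma\Gamma=\frac12\sum_{i,l}w_iw_l\,\mathbb E_\sigma(u_i-u_l)^2\ge\frac{1-NQ}{4\cdot2^d}.$$
The Chernoff bound gives $N\lesssim n\eta^d$ with probability tending to one. On this event, either $Q\ge1/(2N)\gtrsim\omega^2$, or $\mathbb E_\sigma\Gamma^2\ge(8\cdot2^d)^{-2}$. So the risk averaged over $\sigma$ is $\gtrsim\omega^2$, and the same holds for some fixed $\sigma$.

**Part (c).** Let $\sigma_z$ be the parity of $z_1/\eta$. Then $\xi_0$ is a triangular wave in $x_1$ with period $2\eta$ and range $[0,1]$. If $k<2n(4\eta)^d$, then $Q=1/k\gtrsim\omega^2$.

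Otherwise, condition on the distance from the test point to its $(k+1)$-st neighbor, as in Chaudhuri and Dasgupta (2014), taking this distance to be $1$ if $k=n$. By Markov's inequality, it is at least $2\eta$ with probability at least $1/2$. In that case, the $k$ neighbors are i.i.d. uniform on a box whose first side has length at least $2\eta$. Complete periods cover at least half of this side, so each $u_i$ has variance at least $1/24$. The conditional mean of $\Gamma$ is then at least $(1-1/k)/24$, and so $\mathbb E\Gamma^2\gtrsim1$. $\square$

### E.1 Proof of Lemma E.1

*Variance.* Condition further on the observations up to time $2\omega$, and let $I:=\{i:Y_i>2\omega\}$. Subjects in $I$ have i.i.d. exponential residual lifetimes and are not censored before time $1$. If $I$ has positive total weight, then for $t\in[2\omega,1]$,
$$\widehat S(t)=\frac{\widehat S(2\omega)}{\sum_{l\in I}w_l}\sum_{i\in I}w_i\mathbf 1\{T_i>t\}.$$
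The prefactor is at least $1$ by (4). So the conditional variance of $Z$ is $\gtrsim\sum_{i\in I}w_i^2$, which is also trivially true when $I$ has weight zero. Since $\mathbb P(i\in I)\ge3/4$, we get $\operatorname{Var}Z\gtrsim Q$.

*Bias.* Use (3) with $S_0(t)=e^{-\mu t}$. As $\mathbb EU_1=0$ and $U_3\ge0$, for $t\ge2\omega$ we have
$$\frac{\mathbb E\widehat S(t)}{S_0(t)}-1\ge-\mu\omega\int_0^2v(s)\,\mathbb E\Big[\frac{\widehat S(\omega s-)}{S_0(\omega s)}\sum_iP_i(\omega s)u_i\Big]ds.\tag{7}$$
All hazards are at most $2\mu$, so $\mathbb E[1-\widehat S(2\omega)]\le4\mu\omega$. Replacing $\widehat S/S_0$ by $1$ therefore changes the expectation in (7) by $O(\omega)$.

Next, $\sum_iP_i(\omega s)u_i=A/R\in[0,1]$, where $A=\sum_iw_iu_i\mathbf 1\{Y_i\ge\omega s\}$ and $R=R(\omega s)$. Both $A$ and $R$ have variance at most $Q$, and $\mathbb ER=y(s,\bar u)\ge3/4$. Also, even when $R=0$,
$$\Big|\frac AR-\frac{\mathbb EA}{\mathbb ER}\Big|\le\frac{|A-\mathbb EA|+|R-\mathbb ER|}{\mathbb ER}.$$
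So the expectation in (7) is within $O(\omega+\sqrt Q)$ of
$$\frac{\mathbb EA}{\mathbb ER}=\frac{\sum_iw_iu_i\,y(s,u_i)}{y(s,\bar u)}=\bar u-\frac{\kappa\Gamma\min\{s,1\}}{y(s,\bar u)} .$$
The constant $\bar u$ integrates to zero against $v$. Since $y$ decreases in $s$ and is at most $1$,
$$\int_0^2\frac{v(s)\min\{s,1\}}{y(s,\bar u)}\,ds=\frac12\int_0^1\Big(\frac1{y(s+1,\bar u)}-\frac s{y(s,\bar u)}\Big)ds\ge\frac14 .$$
Thus the right side of (7) is at least $\mu\kappa\omega\Gamma/4-C(\omega^2+\omega\sqrt Q)$. Multiplying by $S_0(t)$ and integrating over $[1/2,1]$ gives $\omega^2\Gamma^2\lesssim(\mathbb EZ)^2+Q+\omega^4$. Combine this with the variance bound. $\square$

## F Proof of Theorem 3.3

Color each node $z$ by the parities of the coordinates of $z/\eta$, and number the colors $j=0,\dots,2^d-1$. For each color, the cubes $z+[-\eta,\eta)^d$ tile $\mathbb R^d$. Let $z_j(x)$ be the node of color $j$ whose cube contains $x$.

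**The first term.** This is the usual regression bound. Take no censoring before time $1$, and let the law of $(Y,\delta)$ given $Y>1$ be fixed. Put $\eta=n^{-1/(2\alpha+d)}$ and
$$S(t|x)=1-t\,g(x),\qquad g=\mu\Big(1+c\,\eta^\alpha\sum_z\sigma_z\psi_z\Big),\qquad\sigma_z\in\{-1,1\}.$$
The sum runs over the nodes of color $0$ whose cubes lie in $[0,1]^d$, of which there are of order $\eta^{-d}$. For small $c$, these distributions are in $\mathcal P$.

The estimate $\widehat g(x):=2(1-\int_0^1\widehat S(t|x)\,dt)$ satisfies $|\widehat g(x)-g(x)|\le2\|\widehat S(\cdot|x)-S(\cdot|x)\|_p$. Flipping one sign changes $g$ on one cube, by order $\eta^{2\alpha+d}$ in squared $L^2$ norm. The two sample distributions have Kullback-Leibler divergence $O(n\eta^{2\alpha+d})=O(1)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives risk $\gtrsim\eta^{2\alpha}$.

**The second term.** We construct two priors that give different survival curves but, on an event of probability at least $1/2$, identically distributed data. The following lemma is proved in Appendix F.1.

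**Lemma F.1.** *Let $K:=128e/\kappa^2$. For every $m\ge1$, there is a measurable $v$ on $[0,2]$, vanishing on $[0,1)$ and with $|v|\le\frac12$, such that*
$$\int_0^2\frac{v(s)}{y(s,i/m)}\,ds=(-1)^iK^{-m}\qquad\text{for }i=0,\dots,m .$$

*The priors.* Let $m:=1+\lceil\sqrt{\log n}\rceil$ and $B\sim\text{Binomial}(m,\frac12)$. Let $\nu_+$ and $\nu_-$ be the laws of $B/m$ given that $B$ is even and odd, respectively. An $m$-th finite difference annihilates polynomials of degree less than $m$. Hence $\nu_+$ and $\nu_-$ have the same moments up to order $m-1$.

Under prior $\pm$, draw $\xi_z$ i.i.d. from $\nu_\pm$. Use $2^d$ windows, and set $\xi_j(x):=\xi_{z_j(x)}$. For a node $z$ of color $j$, let $b_z$ be supported on window $j$, with
$$b_z(\omega(2j+s)):=\frac{v(s)}{y(s,\xi_z)} .$$
Then $|b_z|\le1$, and $\int b_z(t)\,dt=\pm\omega K^{-m}$ for every $z$ by Lemma F.1. By Lemma D.1, both priors are supported on $\mathcal P$. Under prior $\pm$, for every $x$ and all $t\ge1/2$,
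$$S(t|x)=S_\pm(t):=\exp\big(-\mu t\mp\mu\omega K^{-m}\big).\tag{8}$$

*The likelihood.* Consider a subject with feature $x$ who is at risk at the start of window $j$, and write $z=z_j(x)$. The subject's observed death density, observed censoring density, and probability of remaining at risk through the window are, respectively,
$$\mu\big(y(s,\xi_z)+\psi_z(x)v(s)\big),\qquad-\frac{\partial_sy(s,\xi_z)}\omega-\mu\big(y(s,\xi_z)+\psi_z(x)v(s)\big),\qquad y(2,\xi_z).$$
All three are affine in $\xi_z$. Different windows involve different nodes, and the hazards after the last window do not depend on any $\xi_z$.

Given the training features, the joint density of the labels is therefore a polynomial in the $\xi_z$. It is the same polynomial under both priors. Its degree in $\xi_z$ is at most the number $n_z$ of training points in the cube of $z$. On the event $\mathcal E:=\{\max_zn_z\le m-1\}$, its expectations under the two priors are equal.

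*Choice of mesh.* Each cube has probability at most $(2\eta)^d$, and these probabilities sum to $2^d$. A union bound over cubes and $m$-tuples of subjects gives
$$\mathbb P(\mathcal E^c)\le2^dn\big(n(2\eta)^d\big)^{m-1}.$$
Choose $\eta$ so that the right side equals $1/2$. Then $\eta\gtrsim n^{-1/d}e^{-\sqrt{\log n}/d}$.

*Conclusion.* In the norm of $L^p[1/2,1]$, any estimate satisfies $\|\widehat S-S_+\|^2+\|\widehat S-S_-\|^2\ge\frac12\|S_+-S_-\|^2$. The two laws of the data agree on $\mathcal E$. By (8), the mean of the two Bayes risks is thus at least
$$\tfrac14\,\mathbb P(\mathcal E)\,\|S_+-S_-\|^2\gtrsim\omega^2K^{-2m}\gtrsim n^{-2\gamma/d}e^{-C\sqrt{\log n}}.\qquad\square$$

**Why a density bound is needed.** Repeat this construction with $m=2$, replacing $\mu$ by $\kappa/(2\omega)$ inside the windows. The censoring hazard stays nonnegative, and A3 is unaffected. The bound for A4 becomes $C\omega^{1/p}(\rho(x,x')/\eta)^\alpha$, so A4 holds once $\omega$ is chosen small enough. The separation between $S_+$ and $S_-$ is now bounded below independently of $n$. So under A1, A3 and A4 alone, the minimax risk does not tend to zero.

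### F.1 Proof of Lemma F.1

On $[1,2]$, we have
$$e_i(s):=\frac1{y(s,i/m)}=\frac1{\kappa(s_i-s)},\qquad s_i:=\frac1\kappa-\frac im .$$
Let $F=\sum_{i=0}^mc_ie_i$ for arbitrary real $c_i$, and let $\|\cdot\|$ denote the norm of $L^1[1,2]$. We claim that
$$\sum_i|c_i|\le\tfrac12K^m\|F\|.\tag{9}$$

The function $G(s):=F(s)\prod_i(s_i-s)$ is a polynomial of degree at most $m$, and $\|G\|\le\kappa^{-(m+1)}\|F\|$. Evaluating it at $s_i$ gives
$$|c_i|=\frac{\kappa|G(s_i)|}{\prod_{l\ne i}|s_l-s_i|}=\frac{\kappa\,m^m|G(s_i)|}{i!\,(m-i)!}\le\kappa(2e)^m|G(s_i)| .$$

Expand $G(s)=\sum_{l=0}^mg_lL_l(2s-3)$ in Legendre polynomials. These satisfy $|L_l|\le1$ on $[-1,1]$ and $|L_l(u)|\le(2u)^l$ for $u\ge1$. Orthogonality gives $|g_l|\le(2l+1)\|G\|$. Since $1\le2s_i-3\le2/\kappa$, it follows that
$$|G(s_i)|\le(m+1)^2(4/\kappa)^m\|G\| .$$
Combining these bounds gives $\sum_i|c_i|\le(m+1)^3(8e/\kappa^2)^m\|F\|$. This implies (9), because $(m+1)^3\le8^m$.

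By (9), the linear functional $F\mapsto K^{-m}\sum_i(-1)^ic_i$ is well defined on the span of the $e_i$ and has norm at most $\frac12$. The Hahn-Banach theorem extends it to $L^1[1,2]$ with the same norm. The extension is integration against a function $v$ with $|v|\le\frac12$. Evaluating it at each $e_i$ proves the lemma. $\square$
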